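\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Multiple Tests on Sparse Graphs:\\ Where Polynomial Graph Networks Obey Treewidth\\ and Where They Beat It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph structure learning turns noisy pairwise tests into a graph that links the nodes of each category. Counting common neighbours improves on a single test, and higher-order networks can combine tests in many more ways. We ask how much each order is worth when false positives are rare. In our model, $n$ nodes form categories of size $m=n^{a}$. Independent tests accept true pairs with constant probability and false pairs with probability $q=n^{-r}$. We study polynomial networks of Weisfeiler--Leman order $k\ge2$, with any fixed depth and width, arbitrary weights, and random signs as node features. Counts of connected motifs of treewidth $k$ have vanishing correlation with the true graph once $m$ is polynomially smaller than $\sqrt{nq^k}$. For $r<\frac{1}{2k(k+2)}$ we prove that this gives the exact threshold exponent of order $k$: above it some network recovers every edge, and below it every network has vanishing correlation. For $k\ge7$ and $\frac{2}{(k-2)(k-3)}<r<\frac1k$ we prove that the treewidth prediction is false. An order-$k$ network then recovers polynomially smaller categories, by using the false positives as hash functions. Treewidth therefore stops describing the statistical power of these networks at $r=\Theta(k^{-2})$.
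\end{abstract}

\section{Introduction}

Graph networks for face clustering and re-identification must first build a graph, because images come without edges. The raw material is a pairwise test of whether two images belong to the same category, and this test makes mistakes. Wang et al.~\cite{wang} proposed to repair it by \emph{multiple tests}. Their similarity Sim-M counts the third nodes that pass the test with both images, and their $\mathcal Q$-Attention layer is a matrix form of this count. They prove that Sim-M reduces the number of wrong edges when there are two categories and most candidates share the category of the probe. They also report that deeper baselines do not close the gap, and that the robustness of their layer leaves room for improvement.

However, their theorem concerns one estimator. It does not say what the best network built from matrix products can do, whether depth can replace a higher order, or what further orders would add. These questions matter most when there are many small categories, so that a useful test must have a small false positive rate. Their face benchmark has about 86{,}000 identities, with fewer than a hundred images each on average.

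Expressivity theory suggests an answer. A network of order $k$ keeps states on $k$-tuples of nodes, and it computes homomorphism counts of graphs of treewidth at most $k$~\cite{dvorak,dgr,geerts}. One therefore expects it to be as strong as counts of motifs of treewidth $k$. Such a motif has at most $k$ edges per vertex. With categories of size $m$ and false positive rate $q$, each vertex contributes a signal of at most $m$ against noise of at least $\sqrt{nq^k}$. We call the resulting threshold $m\approx\sqrt{nq^k}$ the \textbf{treewidth prediction}.

The prediction does not follow from expressivity theory. A homomorphism can identify vertices, so a low-treewidth count contains dense motifs among its terms, and suitable weights might expose them. We show that this cannot help while $q$ is above a certain power of $n$, and that it does help on sparser graphs.

Our results concern independent tests with constant recall, $q=n^{-r}$, categories of polynomial size, and polynomial networks of fixed size with random signs as node features. The paper makes three contributions.
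(1)~For $k\ge7$ and $\frac2{(k-2)(k-3)}<r<\frac1k$, we construct order-$k$ networks that beat the treewidth prediction by a polynomial factor (Theorem~\ref{thm:beyond}). Order $\frac{8}{9r}+3$ suffices for all polynomial category sizes, whereas connected motif counts need treewidth at least $\frac1r$.
(2)~For $k\ge2$ and $r<\frac1{2k(k+2)}$, we prove that the predicted exponent is exact, with failure measured by correlation (Proposition~\ref{prop:basic} and Theorem~\ref{thm:limit}). The prediction thus first breaks at $r=\Theta(k^{-2})$.
(3)~In the latter range, order $k+1$ handles polynomially smaller categories than order $k$, whatever the fixed depth and width of the order-$k$ network. For $r<1/16$, the centred common-neighbour count already attains the best exponent of order two.

\section{Methodology}

Section~\ref{sec:tuples} extends Sim-M from pairs to tuples. Section~\ref{sec:beyond} shows how a network can run a test that is too wide for it, and Section~\ref{sec:limit} proves the lower bounds.

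\subsection{Preliminary}

\paragraph{Tests.}
The $n$ nodes are divided into $K=n/m$ categories of size $m$. Let $M_{ij}=1$ if $i$ and $j$ share a category, and $M_{ij}=0$ otherwise. The outcomes $A_{ij}=A_{ji}\in\{0,1\}$, $i<j$, are independent, with mean $p$ if $M_{ij}=1$ and mean $q$ otherwise. Throughout,
\[
m=n^{a+o(1)},\qquad q=n^{-r+o(1)},
\]
where $p\in(0,1]$, $a\in(0,1)$ and $r>0$ are fixed. We put $A_{ii}=0$ and $X_{ij}=A_{ij}-q(1-\delta_{ij})$. Each node $i$ also carries independent uniform signs $\xi_i^1,\xi_i^2,\dots$. A \emph{cross pair} is a pair of nodes from different categories.

\paragraph{Networks.}
We use the tensor language of Geerts and Reutter~\cite{geerts}. An \emph{order-$k$ expression} is built from $A_{ij}$, $\delta_{ij}$, $\xi_i^t$ and real weights by addition, multiplication and summation over an index. It may use at most $k+1$ index names, which can be reused. A \emph{score} is an expression $f_{ij}$ with two free indices. The expression is fixed as $n\to\infty$. Its weights are deterministic but otherwise arbitrary, and may depend on $n,m,p,q$.

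Order one contains message passing with polynomial activations. Order two contains all compositions of matrix products and entrywise polynomials. In particular it contains Sim-M with all nodes as candidates, $\sum_lA_{il}A_{lj}$, and unnormalized $\mathcal Q$-Attention on $A$ with identity weights. Order $k$ corresponds to the $k$-dimensional folklore Weisfeiler--Leman algorithm.

For scores write $\langle f,g\rangle=\E\sum_{i\ne j}f_{ij}g_{ij}$ and
\[
\Corr(f)=\frac{\langle f,M\rangle}{\|f\|\,\|M\|},
\]
with $\Corr(0)=0$. If $f$ takes values in $\{0,1\}$, then $\Corr(f)^2$ is precision times recall, computed from expected edge counts. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-n^{-\omega(1)}$. A score \textbf{recovers} the graph if $\Corr(f)\to1$ and, w.o.p., $\max_{i\ne j}|f_{ij}-M_{ij}|=o(1)$. It \textbf{fails} if $\Corr(f)\to0$, which is the usual criterion for polynomial estimators~\cite{sw}.

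\paragraph{Motifs.}
A \emph{pattern} $F$ is a simple graph with two distinct labelled roots, in which every vertex carries a finite set of positive integers called \emph{marks}. Its \emph{factors} are its edges and marks. We require every non-root vertex to lie in a factor. The \emph{size} of $F$ is its number of vertices plus its number of factors. Its \emph{width} is its treewidth after the roots are joined, and $F$ is \emph{connected} if that graph is connected.

Under a map $\sigma:V(F)\to[n]$, an edge $uv$ has value $X_{\sigma(u)\sigma(v)}$, and a mark $t$ at $v$ has value $\xi^t_{\sigma(v)}$. Consider the product of all these values, summed over maps that send the roots to $(i,j)$. The sum over all such maps is $\hom_F(i,j)$. The sum over injective maps is the \emph{motif count} $Z_F(i,j)$. The next lemma is standard~\cite{dvorak,dgr,geerts}.

\begin{lemma}\label{lem:hom}
On pairs $i\ne j$, an order-$k$ score is a linear combination of the functions $\hom_F$, where $F$ ranges over a fixed finite set of patterns of width at most $k$. Conversely, a sum of a product of one- and two-index inputs is an order-$k$ expression if its index graph has a tree decomposition with bags of size at most $k+1$, one of which contains all free indices.
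\end{lemma}

\begin{proof}
Rename the bound indices apart and expand the score into monomials in $X,\delta,\xi$. The parse tree, with the indices in scope as bags, is a tree decomposition of each monomial. Contract the $\delta$-edges, use
\[
X_{ii}=0,\qquad X_{ij}^2=(1-2q)X_{ij}+q(1-q)(1-\delta_{ij}),\qquad(\xi_i^t)^2=1,
\]
and replace each summed index that lies in no factor by the constant $n$. Terms that identify the roots vanish. No step increases the width, the number of vertices or the number of factors. For the converse, sum from the leaves of the decomposition towards the bag of the free indices.
\end{proof}

\paragraph{Concentration and Wick products.}
We use the inequalities of Chernoff, Bernstein and McDiarmid. We also use Bonami's inequality~\cite{odonnell}: for a polynomial of degree $d$ in independent uniform signs, the $L^{2D}$ norm is at most $(2D-1)^{d/2}$ times the $L^2$ norm.

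For a finite family $(Y_e)_{e\in I}$ with $|Y_e|\le1$, the \emph{Wick products} $\wick{Y_J}$ are defined recursively by
\begin{equation}\label{eq:wick}
\prod_{e\in I}Y_e=\sum_{\mathcal B}\Big(\prod_{B\in\mathcal B}\kappa(Y_B)\Big)\ \wick{Y_{I\setminus\bigcup\mathcal B}}\,.
\end{equation}
Here $\mathcal B$ ranges over families of disjoint nonempty subsets of $I$, and $\kappa$ is the joint cumulant. A Wick product is bounded in terms of $|J|$, has mean zero if $J\neq\emptyset$, and factors over independent subfamilies~\cite{wickref}. A joint cumulant vanishes if its arguments split into two nonempty independent subfamilies.

\subsection{Multiple tests on tuples}\label{sec:tuples}

Fix $k\ge2$ and $1\le\ell\le k$. A fixed number of signs define disjoint \emph{batches} $V_0,V_1,\dots,V_{k+\ell}$, each containing a given node with the same constant probability $\theta$. Their indicators are polynomials in the signs. W.o.p., every batch has $(1+o(1))\theta m$ nodes of every category.

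A tuple $\bu\in V_1\times\dots\times V_k$ is \emph{pure} if it lies in one category. Sim-M tests a pair against one witness at a time. We test a $k$-tuple against $\ell$ witnesses, which are also tested against each other:
\begin{equation}\label{eq:T}
T(\bu)=\frac{1}{(\theta m)^\ell\,p^{k\ell+\binom\ell2}}\sum_{\bx\in V_{k+1}\times\dots\times V_{k+\ell}}\ \prod_{t<t'}X_{x_tx_{t'}}\prod_{s,t}X_{u_sx_t}.
\end{equation}

\begin{lemma}\label{lem:T}
If $2a>1-(k+\frac{\ell-1}2)r$, then there is $\varepsilon>0$ such that, w.o.p., $T=1+o(1)$ on all pure tuples and $|T|\le n^{-\varepsilon}$ on all other tuples.
\end{lemma}

The proof is a moment computation, given in Appendix~\ref{app:T}. Such a test yields the whole graph, even if it is only available on tuples that begin with a clique. For $0\le b\le k-2$ put $C(\bu)=\prod_{s<s'\le b}A_{u_su_{s'}}$.

\begin{lemma}\label{lem:readout}
Let $\widetilde T$ be an order-$k$ expression with polynomially bounded weights, and let $\varepsilon>0$. Suppose that, w.o.p., $\widetilde T(\bu)=(1+o(1))C(\bu)$ on all pure tuples and $\widetilde T(\bu)=O(n^{-\varepsilon})$ on all other tuples. Then some order-$k$ score recovers the graph.
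\end{lemma}

\begin{proof}
Let $D$ be a large constant. All estimates below hold w.o.p. For $u\in V_{k-1}$ and $u'\in V_k$ put
\[
G(u,u')=\frac{1}{(\theta m)^{k-2}p^{\binom b2}}\sum_{u_1\in V_1,\dots,u_{k-2}\in V_{k-2}}\widetilde T(u_1,\dots,u_{k-2},u,u')^D .
\]
McDiarmid's inequality concentrates the number of cliques in each category. So $G(u,u')$ is $1+o(1)$ if $M_{uu'}=1$, and $O(n^{-3})$ otherwise.

Every node has at most $2mq+\sqrt m$ neighbours in each other category. Hence
\[
G'(i,u')=\frac1{\theta mp}\sum_{u\in V_{k-1}}A_{iu}G(u,u')
\]
is $1+o(1)$ if $M_{iu'}=1$, and $O(q+m^{-1/2})$ otherwise. The score $f_{ij}=(\theta m)^{-1}\sum_{u'\in V_k}G'(i,u')^DG'(j,u')^D$ is then $1+o(1)$ if $M_{ij}=1$, and $O(1/n)$ otherwise. Since $|f_{ij}|\le n^{O(1)}$ always holds, we also have $\|f-M\|=o(\|M\|)$.
\end{proof}

For $\ell=1$, the test~\eqref{eq:T} has order $k$. Taking $b=0$ gives the following baseline.

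\begin{prop}\label{prop:basic}
If $k\ge2$ and $2a>1-kr$, then some order-$k$ score recovers the graph.
\end{prop}

\subsection{Multiple tests beyond treewidth}\label{sec:beyond}

For $\ell\ge2$, the sum~\eqref{eq:T} involves $k+\ell$ indices at once, which is too many for order $k$. We use the fact that a sparse graph has few cliques. A $b$-clique occupies $b$ indices but takes only about $n^bq^{\binom b2}$ values. If $q^{-\binom b2}\gg n^{\ell-1}$, then $b$ indices have room to encode the clique together with $\ell-1$ further nodes. The rows of the test matrix supply the code.

\begin{theorem}\label{thm:beyond}
Let $2\le\ell\le k$ satisfy $r\binom{k-\ell}{2}>\ell-1$. If
\[
2a>1-\Big(k+\frac{\ell-1}{2}\Big)r,
\]
then some order-$k$ score recovers the graph.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:basic} we may assume $2a\le1-kr$. Thus $kr<1$ and $m\le n^{o(1)}\sqrt{nq^k}$. Put $b=k-\ell$. Since $br<1$,
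\begin{equation}\label{eq:b}
\frac{b-1}2>r\binom b2>\ell-1,
\end{equation}
and in particular $2\ell\le k$. In this proof a $k$-tuple is written $(\bu,\bw,z)$, with $\bu=(u_1,\dots,u_b)$ and $\bw=(w_1,\dots,w_{\ell-1})$. A primed index ranges over the same batch as its unprimed version.

\emph{The network.} Let $\zeta$ be a sign not used for the batches. Define
\[
H(u,\bw;u',\bw')=\frac1{\theta nq^\ell}\sum_{j\in V_0}X_{ju}X_{ju'}\prod_tX_{jw_t}X_{jw'_t},
\qquad
\Xi=\prod_s\zeta_{u_s}\zeta_{u_s'}\prod_t\zeta_{w_t}\zeta_{w_t'},
\]
and
\begin{equation}\label{eq:sketch}
\widetilde T(\bu,\bw,z)=C(\bu)\sum_{\bu',\bw'}\Xi\ \prod_{s=1}^bH(u_s,\bw;u_s',\bw')\ C(\bu')\,T(\bu',\bw',z).
\end{equation}

\emph{It has order $k$.} Expand~\eqref{eq:sketch} as one sum, with index $j_s$ in the $s$-th copy of $H$ and indices $\bx$ in $T$. Arrange the following bags along a path:
\begin{align*}
&\{j_1,\dots,j_s,\ u_s,\dots,u_b,\ \bw,\ z\}&&(s=1,\dots,b),\\
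&\{\bj,\ z,\ \bx\},\\
&\{\bj,\ w'_t,\ \bx\}&&(t=1,\dots,\ell-1),\\
&\{u'_1,\dots,u'_s,\ j_s,\dots,j_b,\ \bx\}&&(s=1,\dots,b).
\end{align*}
Every bag has $b+\ell+1=k+1$ indices, and the first contains all free indices. Every index occupies an interval of the path, and the two indices of every matrix entry share a bag. So Lemma~\ref{lem:hom} applies.

\emph{The kernel is nearly diagonal.} Suppose that $(u,\bw)$ and $(u',\bw')$ differ in exactly $g$ coordinates. In the sum defining $H$, the nodes $j$ that share a category with an argument contribute $O(m)$. The other terms are independent, bounded by one, and have variance at most $q^{\ell+g}$. Their mean is $(q(1-q))^\ell$ if $g=0$, and zero otherwise. Since $\ell+g\le k$, Bernstein's inequality gives, w.o.p. for all arguments,
\begin{equation}\label{eq:H}
H=1+o(1)\quad(g=0),\qquad H^2\le n^{-1+(\ell-g)r+o(1)}\quad(g\ge1).
\end{equation}
Also, w.o.p., any $i\le k$ nodes have $O(nq^i+m)=O(nq^i)$ common neighbours, and the conclusion of Lemma~\ref{lem:T} holds. In particular $|T|\le2$. Fix tests and batches with these properties, so that only $\zeta$ is random.

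\emph{The off-diagonal terms are small.} The term $(\bu',\bw')=(\bu,\bw)$ of~\eqref{eq:sketch} equals $(1+o(1))C(\bu)T(\bu,\bw,z)$. The other terms are multiples of distinct monomials in $\zeta$, because the batches are disjoint. We bound the sum of their squared coefficients.

Consider the terms in which $\bu'$ differs from $\bu$ in $s$ coordinates and $\bw'$ differs from $\bw$ in $t$ coordinates. Choose the new coordinates of $\bu'$ one at a time. If $C(\bu')=1$, they are common neighbours of $b-s,\dots,b-1$ nodes respectively, and these numbers add up to at least $s(b-1)/2$. So at most $n^{s+t-rs(b-1)/2+o(1)}$ of these terms are nonzero.

If $t=0$ and $s\ge1$, then $s$ kernels have $g=1$ and the others have $g=0$. By~\eqref{eq:H}, the exponent of the sum of squares is at most
\[
s-\frac{rs(b-1)}2-s\big(1-(\ell-1)r\big)=-rs\Big(\frac{b-1}2-(\ell-1)\Big),
\]
which is negative by~\eqref{eq:b}.

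If $t\ge1$, then $s$ kernels have $g=t+1$ and the others have $g=t$. The exponent is at most
\[
s+t-\frac{rs(b-1)}2-b+b(\ell-t)r-sr.
\]
This increases in $s$ and in $t$, because $kr<1$. At $s=b$ and $t=\ell-1$ it equals $\ell-1-r\binom b2<0$.

By Bonami's and Markov's inequalities, for some $\varepsilon'>0$ the off-diagonal part is at most $C(\bu)n^{-\varepsilon'}$ in absolute value, w.o.p. for all tuples. Lemma~\ref{lem:readout} completes the proof.
\end{proof}

\subsection{Limits of multiple tests}\label{sec:limit}

\begin{theorem}\label{thm:limit}
Let $k\ge1$ and $2a<1-kr$.
\begin{enumerate}
\item[(i)] Every linear combination of the motif counts of a fixed finite set of connected patterns of width at most $k$ fails.
\item[(ii)] If $r<\frac1{2k(k+2)}$, then every order-$k$ score fails.
\end{enumerate}
Both statements hold uniformly in the weights.
\end{theorem}

Let $R_F$ be the part of $Z_F$ that comes from maps sending all vertices to different categories. Put $N_F^2=n^{|V(F)|}q^{|E(F)|}$. The functions $R_F$ vanish on all true edges. For (ii) we construct a spanning set of the order-$k$ scores whose members are within $o(N_F)$ of the $R_F$. This controls every possible cancellation between weights. The construction expands $\hom_F$ into Wick products and subtracts the large terms. The main point is that the subtracted terms still have order $k$.

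Fix a pattern $F$ with $v$ vertices. Fix a tree decomposition with bags of size at most $k+1$, one of which contains both roots. Two vertices are \emph{close} if they share a bag. Root the tree, order the vertices by the depth of their topmost bag, and direct each edge of $F$ towards its earlier endpoint. Every vertex then has at most $k$ out-edges, and their heads are pairwise close.

\paragraph{Gluings.}
Let $\kappa_t^q$ and $\kappa_t^p$ be the $t$-th cumulants of $X_{ij}$ on a cross pair and on a pair within a category. Note that $\kappa_1^q=0$ and $\kappa_t^q=O(q)$. A \emph{gluing} is a set of factors together with one or two vertex sets, its \emph{ends}. There are three kinds.
\begin{itemize}
\item A \emph{plain} gluing consists of $t\ge2$ edges and an unordered partition of their endpoints into two ends, such that every edge joins the two ends. Its weight is $\kappa_t^q$.
\item A \emph{tied} gluing has the same form, with $t\ge1$. Its weight is $\kappa_t^p-\kappa_t^q$.
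\item A \emph{mark} gluing consists of $t\ge2$ equal marks, and its one end is the set of their vertices. Its weight is the $t$-th cumulant of a sign.
\end{itemize}
A map \emph{obeys} a gluing if it is constant on each end and, in the tied case, sends both ends into one category. Let $\sigma$ separate the endpoints of every edge in a given set of factors. By independence, the joint cumulant of their values is the total weight of the gluings on that set which $\sigma$ obeys.

\paragraph{Systems.}
A family of gluings with disjoint factor sets determines three partitions of $V(F)$.
\begin{itemize}
\item The \emph{classes} are the blocks of the partition generated by the ends.
\item The \emph{groups} arise from the classes by merging across every tied gluing.
\item The \emph{pieces} are the components of the spanning subgraph formed by the edges in tied gluings.
\end{itemize}
Every group is a union of classes and also a union of pieces. A class or group is \emph{spent} if it contains no root and all factors at its vertices are used by the gluings. Adding further gluings does not change a spent group, its classes or its pieces.

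A \emph{system} $P$ consists of such a family, in which no class contains two close vertices, and a set $D(P)$ of spent groups, called \emph{released}. The other spent groups are \emph{idle}. We regard $P$ as the set of its gluings and released groups, and order systems by inclusion. Its weight $w(P)$ is the product of the weights of its gluings.

For a set $D$ of spent groups, let $\chi_D(\sigma)$ indicate that $\sigma$ separates all close pairs, except that no condition is placed on a pair with exactly one vertex in some group of $D$. Put
\[
\chi^*_P=\sum_{D\supseteq D(P)}(-1)^{|D\setminus D(P)|}\chi_D,
\]
where $D$ ranges over sets of spent groups of $P$. Let $\Pi_\sigma$ and $W_\sigma$ be the ordinary product and the Wick product of the values of the factors unused by $P$. Define the functions
\[
S_P=w(P)\sum_{\sigma\text{ obeys }P}\chi_{D(P)}(\sigma)\,\Pi_\sigma,
\qquad
U_P=w(P)\sum_{\sigma\text{ obeys }P}\chi^*_P(\sigma)\,W_\sigma
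\]
of the images of the roots. They satisfy
\begin{equation}\label{eq:SU}
S_P=\sum_{Q\supseteq P}U_Q .
\end{equation}
To see this, expand $\Pi_\sigma$ by~\eqref{eq:wick} and expand each cumulant into gluings. The new gluings touch only unspent groups of $P$, among which $\chi_{D(P)}$ enforces all separations. So families that merge two close vertices contribute nothing. For each remaining family, summing $\chi_Q^*$ over the choices of $D(Q)\supseteq D(P)$ gives $\chi_{D(P)}$.

\paragraph{Gain.}
Let $P$ have $c$ classes and $g$ groups. Let $d_1$, $d_2$ and $d_3$ count its released groups with one piece, two pieces, and at least three pieces. A released group with two pieces is a \emph{twin}, and its two \emph{leaders} are the earliest vertices of its pieces.

A plain gluing is \emph{twisted} if its ends lie in two different twins and it contains out-edges of three of their four leaders. Let $y$ be the number of twisted gluings. The three leaders are necessarily all but the earliest, which has two consequences.
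\begin{enumerate}
\item[(T1)] A twin meets at most $k$ twisted gluings, since each contains an out-edge of its later leader.
\item[(T2)] The union of the two twins of a twisted gluing is connected in $F$, since each of the three later pieces is joined to a piece with an earlier leader.
\end{enumerate}

Put $\eta=kr$ and $\beta=1-2\eta$. Fix $0<\epsilon\le1-\eta-2a$. In case (ii), also require $\epsilon v<1-2\eta(k+2)$, which implies $\epsilon<\beta$. The \emph{gain} of $P$ is
\begin{equation}\label{eq:gain}
\gamma(P)=d_1+\beta(d_2+d_3)+ry-(\beta-\epsilon)(v-c)-\epsilon(v-g).
\end{equation}
Thus $\gamma(\emptyset)=0$. The gain bounds the size of each term of the expansion.

\begin{lemma}\label{lem:norm}
Let $Q$ be a system and $\chi$ a bounded deterministic function of maps. Suppose that every $\sigma$ that obeys $Q$ and has $\chi(\sigma)\ne0$ satisfies:
\begin{enumerate}
\item[(a)] it separates any two close vertices that both lie in unspent groups;
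\item[(b)] it sends some vertex of each idle group to the same node as a vertex of another group.
\end{enumerate}
Then
\[
\Big\|w(Q)\sum_{\sigma\text{ obeys }Q}\chi(\sigma)W_\sigma\Big\|^2\le N_F^2\,n^{\gamma(Q)+o(1)}.
\]
If every such $\sigma$ also sends two unspent groups into one category, the bound improves by a factor $n^{-\epsilon}$.
\end{lemma}

The proof is in Appendix~\ref{app:norm}. The lemma applies to $U_Q$. Condition (a) holds for every $\chi_D$. If (b) fails for an idle group, then inserting that group into $D$ never changes $\chi_D(\sigma)$, so $\chi_Q^*(\sigma)=0$.

Call a system $P$ \emph{tight} if $\gamma(P)\ge\gamma(P')$ for every system $P'\subseteq P$. The next lemma shows that tight systems cannot perform the compression of Section~\ref{sec:beyond}.

\begin{lemma}\label{lem:tight}
In case (ii), let $P\ne\emptyset$ be tight. Then $S_P$ is a linear combination of functions $\hom_{F'}$, where $F'$ has width at most $k$, has smaller size than $F$, and uses only marks that occur in $F$.
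\end{lemma}

\begin{proof}
First, every unreleased group is a single class. Otherwise, delete all tied gluings inside it. This leaves the released groups intact, does not increase $v-c$, and strictly decreases $v-g$. The gain would increase, contrary to tightness.

In $S_P$, a released group has no unused factor and no constraint linking it to another group. Summing over it therefore gives a constant. What remains is a sum over the unreleased classes, whose edges and constraints $1-\delta$ join classes that contain close vertices. It has fewer factors than $F$. By the reduction in Lemma~\ref{lem:hom}, it suffices to give this sum a tree decomposition with bags of size at most $k+1$, one of which contains both roots.

Keep the same tree, and place each unreleased class along the smallest subtree that contains all bags meeting it. Fix a bag $B$. Removing its node from the tree divides $V(F)\setminus B$ into \emph{branches}, with no edge of $F$ between different branches. Call a class \emph{split} if it avoids $B$ and meets at least two branches. Let $t$ and $t'$ count the split classes in unreleased and in released groups, and let $b$ count the released groups that meet $B$. The new bag has at most $|B|-b+t$ elements. We must show that $t\le b$.

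Form $P'$ from $P$ by deleting every gluing with an end that lies in a split class and meets two branches. Remove from $D(P)$ every group touched by a deleted gluing. Each split class now breaks up, so $v-c$ drops by at least $t+t'$. The quantity $v-g$ does not increase.

We bound the loss in the first three terms of~\eqref{eq:gain}. If a deleted gluing has a second end, that end has neighbours in two branches. So its class meets $B$ or is split. Hence a group that is no longer released either meets $B$, or avoids $B$ and contains a split class. There are at most $t'$ groups of the second kind. Each has at least two pieces, because pieces are connected in $F$, so each accounts for a loss of $\beta$.

By (T2), every twisted gluing that is no longer counted involves a twin of $P$ that meets $B$. Charge it to that twin. By (T1), each released group meeting $B$ then accounts for a loss of at most $\max\{1,\beta+kr\}=1$. Tightness gives
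\[
0\le\gamma(P)-\gamma(P')\le b+\beta t'-(\beta-\epsilon)(t+t')\le b-\beta t+\epsilon v .
\]
If $t\ge b+1$, the right side is at most
\[
2\eta(b+1)-1+\epsilon v\le2\eta(k+2)-1+\epsilon v<0 .
\]
Therefore $t\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: it suffices to approximate $R_F$.} For non-isomorphic patterns, the functions $R_F$ are orthogonal, because they involve different products of independent centred variables. Moreover $\|R_F\|^2=(1+o(1))|\operatorname{Aut}F|\,N_F^2$ and $\langle R_F,M\rangle=0$.

Suppose that $\|f_F-R_F\|=o(N_F)$ for each $F$ in a fixed finite set of non-isomorphic patterns. For arbitrary coefficients, put $f=\sum\lambda_Ff_F$ and $R=\sum\lambda_FR_F$. Then $\|f-R\|=o(\|R\|)$ uniformly in the coefficients, and so
\[
|\langle f,M\rangle|=|\langle f-R,M\rangle|=o(\|f\|\,\|M\|).
\]

\emph{Step 2: motif counts.} Expand $Z_F$ by~\eqref{eq:wick}. An injective map obeys only tied gluings of single edges. Since $F$ is connected, no group is spent. Every nonempty system that occurs thus has gain $-\epsilon(v-g)<0$, and its contribution is $o(N_F)$ by Lemma~\ref{lem:norm}.

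The empty system contributes $R_F$, plus the maps that send two vertices into one category. The latter contribute $o(N_F)$, by the last part of Lemma~\ref{lem:norm}. Step~1 with $f_F=Z_F$ proves (i).

\emph{Step 3: every system has a largest tight subsystem.} Assume now the hypothesis of (ii). The subsystems of a system $Q$ are closed under union and intersection. On them, $\gamma$ is supermodular:
\[
\gamma(P\cup P')+\gamma(P\cap P')\ge\gamma(P)+\gamma(P').
\]
Indeed, the first three terms of~\eqref{eq:gain} are nonnegative combinations of indicators that one or two given groups are released. The quantities $v-c$ and $v-g$ are graphic matroid ranks of unions of edge sets, one set for each gluing. So they are submodular.

It follows that the union $Q^*$ of all maximizers of $\gamma$ among the subsystems of $Q$ is a maximizer. In particular it is tight. If $P\subseteq Q$ is tight, then
\[
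\gamma(P\cup Q^*)\ge\gamma(Q^*)+\gamma(P)-\gamma(P\cap Q^*)\ge\gamma(Q^*),
\]
and hence $P\subseteq Q^*$.

\emph{Step 4: subtracting the large terms.} Define integers $\mu(P)$ on tight systems recursively, by requiring that $\sum_{P'\subseteq P,\ P'\text{ tight}}\mu(P')$ equal $1$ for $P=\emptyset$ and $0$ otherwise. By~\eqref{eq:SU} and Step~3,
\[
f_F:=\sum_{P\text{ tight}}\mu(P)S_P=\sum_{Q:\ Q^*=\emptyset}U_Q .
\]
If $Q\neq\emptyset$ and $Q^*=\emptyset$, then $\gamma(Q)<0$, and $\|U_Q\|=o(N_F)$ by Lemma~\ref{lem:norm}. As in Step~2, $\|U_\emptyset-R_F\|=o(N_F)$. Hence $\|f_F-R_F\|=o(N_F)$.

Expanding the constraints in $S_\emptyset$ gives $\hom_F$ plus terms in which close vertices are contracted. With Lemma~\ref{lem:tight}, this shows that $f_F-\hom_F$ is a combination of functions $\hom_{F'}$ of smaller size and width at most $k$. Consider all patterns of width at most $k$, with bounded size and with marks from a fixed finite set. By induction on the size, their functions $f_F$ and $\hom_F$ have the same span. Lemma~\ref{lem:hom} and Step~1 now prove (ii).
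\end{proof}

\section{Comparisons}

For $k\ge2$, let $a_k(r)$ be the infimum of the exponents $a$ for which some order-$k$ score recovers the graph. Proposition~\ref{prop:basic} gives $a_k(r)\le\max\{0,(1-kr)/2\}$ for every $r$. Table~\ref{tab} lists what we know in three ranges.

\begin{table}[h]
\centering
\caption{The threshold exponent of order-$k$ polynomial networks.}\label{tab}
\begin{tabular}{lll}
\toprule
False positive rate $n^{-r}$ & $a_k(r)$ & Source\\
\midrule
$r<\frac1{2k(k+2)}$ & $=\frac{1-kr}2$ & Proposition~\ref{prop:basic}, Theorem~\ref{thm:limit}\\[4pt]
$\frac2{(k-2)(k-3)}<r<\frac1k$, \ $k\ge7$ & $\le\max\{0,\frac{1-kr}2-\frac r4\}$ & Theorem~\ref{thm:beyond}, $\ell=2$\\[4pt]
$r\ge\frac1k$ & $=0$ & Proposition~\ref{prop:basic}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Order against depth.}
Let $r<\frac1{2k(k+2)}$ and $1-(k+1)r<2a<1-kr$. Then one network of order $k+1$ recovers every edge, while all order-$k$ scores fail. For $k=2$ and $\ell=1$, the test~\eqref{eq:T} is the centred form of Sim-M. So for $r<1/16$, this test followed by the readout of Lemma~\ref{lem:readout} attains the best exponent of order two. Further polynomial layers of that order cannot improve the exponent, and tests on triples do.

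\paragraph{Where the treewidth prediction breaks.}
Let $r_k$ be the infimum of all $r$ with $a_k(r)<(1-kr)/2$. For $k\ge7$, the table gives
\[
\frac1{2k(k+2)}\le r_k\le\frac2{(k-2)(k-3)} .
\]
For example, take $k=7$ and $r=1/8$. Connected motif counts of width seven fail for $a<1/16$, but an order-seven network recovers the graph for every $a>1/32$.

\paragraph{Categories of any polynomial size.}
Let $r<2/9$, $\ell=\lceil\frac2{9r}\rceil$, $b=\lceil\frac2{3r}\rceil+1$ and $k=b+\ell$. Then
\[
r\binom b2\ge\frac2{9r}>\ell-1,\qquad\Big(k+\frac{\ell-1}2\Big)r>1,\qquad k\le\frac8{9r}+3 .
\]
By Theorem~\ref{thm:beyond}, this order suffices for every $a>0$. By Theorem~\ref{thm:limit}(i), connected motif counts need width at least $1/r$ to do the same. The gap between order and treewidth is thus unbounded as $r\to0$.

\section{Related Work}

\paragraph{Higher-order graph networks.}
Networks on tuples were developed in~\cite{morris,maron}. Their description by treewidth goes back to Dvo\v r\'ak~\cite{dvorak} and Dell, Grohe and Rattan~\cite{dgr}; see also~\cite{geerts,zhang}. The classical separations between orders use specially constructed graphs~\cite{cfi}. Order one already distinguishes almost all graphs~\cite{bes}, and random node features make it universal when the network may grow with $n$~\cite{abboud}. These results do not determine what a fixed architecture can infer from noisy tests.

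Jones and Pesenti~\cite{jp} approximate polynomial first-order iterations on dense random matrices by tree diagrams. Tree polynomials also underlie the optimality results for message passing in~\cite{mw,fjsw}. Theorem~\ref{thm:limit}(ii) is an approximation in that spirit, for all orders and polynomially sparse graphs. Theorem~\ref{thm:beyond} shows that it needs a restriction on the density.

\paragraph{Recovery of many communities.}
Our model is the stochastic block model. For more than $\sqrt n$ communities, Chin, Mossel, Sohn and Wein~\cite{cmsw} proposed a computational threshold which reads $p-q\approx q^{a}$ in our notation. Carpentier, Giraud and Verzelen~\cite{cgv} proved a low-degree lower bound at this threshold, up to logarithmic factors, and attained it by motif counts for rational $r<1$. This is the closest earlier work. Our parameters lie on the easy side of that threshold, so lower bounds for unrestricted polynomials do not apply. We ask instead which architectures succeed there.

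Their analysis already relates the signal of a motif to its edge density and uses almost orthogonal bases. Theorem~\ref{thm:limit}(i) is a variant of that calculation. Proposition~\ref{prop:basic} is the familiar method of guessing seeds and inspecting common neighbours~\cite{aks,bccfv}. The new results are Theorems~\ref{thm:beyond} and~\ref{thm:limit}(ii).

\paragraph{Sketching and closure.}
The kernel in~\eqref{eq:sketch} is a linear sketch in the sense of~\cite{ams,pagh}, and the batches are colour coding~\cite{ayz}. The scarcity of partial cliques in a sparse random graph is known to reduce circuit size~\cite{amano}. We use it to save indices in an equivariant polynomial network. The largest tight subsystem is analogous to the closures in sparse zero-one laws~\cite{ss}.

\section{Conclusion}

For independent tests with constant recall and false positive rate $n^{-r}$, we determined the threshold exponent of fixed-size polynomial networks of every order $k\ge2$ when $r<\frac1{2k(k+2)}$. There, an order-$k$ network does no better than testing $k$ nodes against a common witness. For $k\ge7$ and $\frac2{(k-2)(k-3)}<r<\frac1k$, it can hash a wider test into $k+1$ indices and beat all connected motif counts of treewidth $k$. The exact value of $r_k$, and the exponent $a_k(r)$ for $r_k<r<1/k$, remain open in general.

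\appendix

\section{Limitations}
\begin{itemize}
\item As in the analysis of~\cite{wang}, tests are independent given the categories. Tests computed from shared feature vectors need not be.
\item The lower bound covers fixed polynomial architectures. It does not cover softmax, ReLU, weights indexed by nodes, or networks that grow with $n$. It bounds correlation, and does not treat arbitrary nonlinear processing of the score.
\item Theorem~\ref{thm:beyond} uses random signs as node features. Both parts of Theorem~\ref{thm:limit} allow the same features.
\item We prove no lower bound for order-$k$ networks when $r\ge\frac1{2k(k+2)}$. All results are asymptotic, and we report no experiments.
\end{itemize}

\section{Detailed Proof of Lemma~\ref{lem:T}}\label{app:T}

Condition on batches with $(1+o(1))\theta m$ nodes of every category, and fix $\bu$. Choose $0<\varepsilon_0<a$ such that $nq^{k+(\ell-1)/2}\le m^2n^{-2\varepsilon_0}$ for large $n$. Put $L=m^2n^{-\varepsilon_0}$, so that $L\ge m$. Split the sum in~\eqref{eq:T} by \emph{type}, meaning the partition of the $k+\ell$ positions of $(\bu,\bx)$ by category.

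The type with one block occurs only if $\bu$ is pure. Its contribution to $T$ has mean $1+o(1)$. It depends on $O(m)$ tests of influence $O(1/m)$ and on $O(m^2)$ tests of influence $O(1/m^2)$. By McDiarmid's inequality it equals $1+o(1)$ w.o.p.

Let $S$ be the unnormalized sum over any other type. Every witness then lies in a cross pair. Expand $\E S^{2D}$ over $2D$ tuples $\bx$. A term vanishes unless each of its cross pairs occurs at least twice. In that case it is bounded by $q$ to the number of distinct cross pairs. Moreover, each witness position $t$ holds $N_t\le D$ distinct nodes.

Fix which entries of the $2D$ tuples coincide. If position $t$ shares its block with some $u_s$, each of its nodes has at most $m\le L$ choices. Otherwise its block consists of $g\ge1$ witness positions. The nodes of this block use at most $\min_tN_t$ categories, where $t$ ranges over the block. They can therefore be chosen in at most $\prod_t(K^{1/g}m)^{N_t}$ ways.

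Such a position has $kN_t$ distinct cross pairs with $\bu$. It has at least $(N_t+N_{t'})/2$ distinct cross pairs with each of the $\ell-g$ witness positions $t'$ outside its block. So each of its nodes accounts for a factor of at most
\[
K^{1/g}\,m\,q^{k+(\ell-g)/2}.
\]
For $g=1$ this is $nq^{k+(\ell-1)/2}\le L$. For $g\ge2$ it is at most $m(nq^{2k})^{1/2}\le L$, since $\ell\le k$.

Thus $\E S^{2D}=O(L^{\ell D})$, and $\E(S/m^\ell)^{2D}=O(n^{-\varepsilon_0D})$ for every fixed $D$. By Markov's inequality, $|S|/m^\ell\le n^{-\varepsilon_0/3}$ w.o.p. A union bound over the types and over $\bu$ proves the lemma with $\varepsilon=\varepsilon_0/4$. \qed

\section{Detailed Proof of Lemma~\ref{lem:norm}}\label{app:norm}

Let $Q$ have $\nu$ plain gluings, so that $w(Q)=O(q^\nu)$. Let it have $d=d_1+d_2+d_3$ released groups, $d'$ idle groups and $g_0$ unspent groups. Let it have $c_0$ unspent classes and $c_1$ spent classes. Then $g=d+d'+g_0$ and $c=c_0+c_1$. Implied constants depend only on $F$ and the bound on $\chi$.

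\paragraph{Summing over spent classes.}
The product $W_\sigma$ depends only on the restriction $\tau$ of $\sigma$ to the unspent classes, and we write it as $W_\tau$. Fix $\tau$. A spent class in an unspent group has at most $m$ possible images. In a spent group, the first class has $n$ images and each further class has at most $m$.

Regard all unspent groups as one vertex, and join two groups if their images intersect. By (b), no idle group is isolated in this graph. So a spanning forest has at least $d'/2$ edges, and each of these removes one free choice among $n$ nodes. The function in the lemma is therefore $\sum_\tau u(\tau)W_\tau$, where
\[
|u(\tau)|=O\big(q^\nu\,n^{d+d'/2}\,m^{c_1-d-d'}\big).
\]

\paragraph{Summing over unspent classes.}
The product $W_\tau$ factors over the distinct tests and signs that it involves, and each factor is bounded and centred. So $\E W_\tau W_{\tau'}=0$ unless both involve the same tests and signs. Every unspent class contains a root or meets an unused factor. Hence, given $\tau$, this leaves $O(1)$ maps $\tau'$ with the same root images.

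The factor of a cross pair is a bounded multiple of $A_{ij}-q$. Thus $\E W_\tau^2=O(q^{\nu'})$, where $\nu'=\nu'(\tau)$ is the number of distinct cross pairs among the images of the unused edges. The squared norm is consequently $O\big(\sum_\tau u(\tau)^2q^{\nu'(\tau)}\big)$.

Suppose that $\tau$ sends the unspent groups into exactly $g_0-h$ categories. The number of such maps is
\[
O\big(n^{g_0-h}\,m^{c_0-g_0+h}\big).
\]

\paragraph{Counting edges.}
We claim that, if $u(\tau)\neq0$,
\begin{equation}\label{eq:edges}
|E(F)|\le k(v-g+h-d_2)+\nu'+2\nu+y .
\end{equation}
Merge the unspent groups that $\tau$ sends into the same category. In addition to the leaders of the twins, call the earliest vertex of each merged set, and of each spent group, a leader. There are $g-h+d_2$ leaders. The other vertices have at most $k(v-g+h-d_2)$ out-edges in total. We count the out-edges of the leaders according to how $Q$ uses them.
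\begin{itemize}
\item None lies in a tied gluing, because a leader is the earliest vertex of its piece.
\item The unused ones have distinct cross pairs as images, so there are at most $\nu'$ of them. Indeed, the category of the tail differs from that of every earlier vertex in an unspent group. This makes the image a cross pair, and distinguishes it from the image of any unused edge with an earlier tail. Two such edges with the same tail have close heads, which $\tau$ separates by (a).
\item A plain gluing contains at most one out-edge of any vertex, because no class contains two close vertices. Its ends lie in at most two groups. In each of these, only the earliest vertex can be a leader, except that a twin has one more. The earliest vertex of their union has no out-edge in the gluing. So the gluing contains at most two out-edges of leaders, or three if it is twisted.
\end{itemize}
This proves~\eqref{eq:edges}.

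\paragraph{The exponent.}
Divide by $N_F^2=n^vq^{|E(F)|}$. Up to $o(1)$, the maps with given $h$ and $\nu'$ contribute the exponent
\[
2d+d'+2a(c_1-d-d')+g_0-h+a(c_0-g_0+h)-v+r\big(|E(F)|-2\nu-\nu'\big).
\]
By~\eqref{eq:edges} and $c_0\ge g_0$, this is at most
\[
d-\eta d_2+ry-(1-\eta)(v-c)-(1-\eta-2a)(c-g)-(1-\eta-a)h .
\]
A group with $s$ pieces has at least $s-1$ more vertices than classes, since its pieces are held together by identifications. Hence $v-c\ge d_2+2d_3$, which gives
\[
d-\eta d_2-(1-\eta)(v-c)\le d_1+\beta(d_2+d_3)-\beta(v-c).
\]
Finally, $1-\eta-a\ge1-\eta-2a\ge\epsilon$, and
\[
\beta(v-c)+\epsilon(c-g)=(\beta-\epsilon)(v-c)+\epsilon(v-g).
\]
The exponent is therefore at most $\gamma(Q)-\epsilon h$. This proves the bound. Under the additional hypothesis of the lemma we have $h\ge1$, which gives the factor $n^{-\epsilon}$. \qed

\end{document}
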